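# Nonparametric Identification through Heteroskedasticity with Additive Shocks and Rank Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies heteroskedasticity-based identification when the outcome is a nonlinear and nonseparable function of a continuous endogenous policy. An announcement is assumed to add an independent unobserved shock, with a positive density, to the background movements in the policy. First, we show that under rank similarity and regularity conditions, announcement and control dates point identify the distribution of the potential outcome at every policy value, provided the shock is symmetric or has heavy tails relative to the background. Identification is global and uses neither a completeness condition nor a large variance ratio. Counterexamples show that neither rank similarity nor the restriction on the shape of the shock can be dropped. Second, for symmetric shocks we construct an estimator that sorts the control dates in one pass. Under smoothness and mixing conditions it attains the minimax uniform rate for a regression on one *exogenous* variable, if the background is bounded and the shock density is estimated fast enough, as it is for Gaussian shocks. Third, its residuals yield a test of the exclusion restriction that needs no non-compliers.

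**JEL Classification:** C14, C26, C32.

## 1 Introduction

Many estimates of the effects of monetary policy come from comparing days with a central bank announcement to days without one. Interest rates move on both kinds of days, but they move more when there is an announcement. In a linear model this difference in volatility identifies the causal effect of the policy [cf. Rigobon (2003), Rigobon and Sack (2004) and Nakamura and Steinsson (2018)].

Recent work casts doubt on this strategy outside linear models. Kolesár and Plagborg-Møller (2025) show that the usual estimand can have the wrong sign, and that a nonparametric version of the design leaves very wide identified sets. Casini, McCloskey, Rolla and Pala (2025) embed the design in a potential outcomes framework. They find that Rigobon's estimand is a local average treatment effect for the *product* of policy and outcome, and need not be an average of marginal effects. Both papers advise checking linearity. This leaves open whether some other use of the same data recovers a nonlinear response.

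This paper makes three contributions. First, we give conditions under which the two kinds of dates identify the entire distribution of the potential outcome at every value of the policy. Second, we show that for symmetric shocks and bounded background noise this distribution can be estimated as fast as if the policy were exogenous, given a sufficiently accurate estimate of the shock density. Third, we show how to test the exclusion restriction without a functional form.

Apart from regularity conditions, identification rests on three restrictions. The announcement adds an independent shock to the policy and does nothing else. The unknown density $\nu$ of this shock is positive, and is either symmetric or heavy-tailed relative to the background noise. Potential outcomes satisfy the rank similarity condition of Chernozhukov and Hansen (2005). The response may be nonmonotone and nonseparable, and the dependence between its rank and the background noise is unrestricted. The negative results cited above do not impose additivity together with rank similarity, so there is no conflict with them.

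Our starting point is the proposal of Casini et al. (2025) to learn about individual dates by comparing the policy and control samples. They recover a date's complier status. We recover its latent outcome rank. Imagine a tournament among the control dates in which the date with the higher rank wins each match. A match between dates with policy values $d$ and $d'$ is worth $\nu(d-d')$ points. No match is observed, but we show that the policy sample reveals the total score of every control date. When $\nu$ is symmetric, the scores determine the ranking, and the ranking determines the causal effects.

The combinatorial principle is classical: a transitive tournament, or any acyclic orientation of a graph, is determined by its scores [see, e.g., Moon (1968) and Zaslavsky (1991)]. To our knowledge, its link to heteroskedasticity is new, as are the resulting identification and estimation theorems.

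Existing nonparametric results do not cover this design. Torgovitsky (2015) and D'Haultfœuille and Février (2015) identify nonseparable models with a binary instrument. They require the treatment to be monotone in one unobservable whose rank is unaffected by the instrument, which fails when an announcement brings a second shock. Dunker et al. (2014) and Loh (2019) exploit full independence of a discrete instrument with an additive outcome error. The discrete-instrument result of Holovchak et al. (2025) uses a pre-additive noise model. Duffy and Mavroeidis (2026) study nonlinear structural VARs, whereas we observe two variables and allow any number of latent shocks. The closest setting is that of Casini and McCloskey (2024), who also use an additive reduced form for the policy. They identify a weighted average of marginal effects when the outcome is separable and the variance ratio diverges. We need neither of those two conditions.

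Turning to estimation, instrumental quantile models with a continuous treatment usually rely on completeness-type conditions and lead to ill-posed inverse problems [cf. Chernozhukov, Imbens and Newey (2007) and Horowitz and Lee (2007)]. Our estimator repeatedly removes the control date with the lowest remaining score, in a weighted and noisy version of Kahn's (1962) topological sort. With bounded background noise, its error is at most a constant times the error in its inputs. Without that bound, a similar statement holds for the average error in the ranks of dates with moderate policy moves.

Finally, the design assumes that other shocks are no larger on announcement days, an assumption that Lewis (2022) relaxes in the linear model. Casini et al. (2025) test exclusion on dates at which the announcement does not move the policy. Our test instead asks whether the estimated scores can come from any ranking.

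The paper is organized as follows. Section 2 presents the framework and the identification results. Section 3 extends them to non-compliers, nonlinear policy equations and linear feedback. Sections 4 and 5 discuss estimation and testing. Section 6 concludes. The appendix contains all proofs.

## 2 Identification of Nonlinear Dynamic Causal Effects

Let $Z_t=1$ if there is an announcement at date $t$ and $Z_t=0$ otherwise. The corresponding sets of dates are the policy sample $\mathbf P$ and the control sample $\mathbf C$. Let $D_t\in\mathbb R$ be the policy variable. Let $V_t$ be the value it would take without an announcement, which we call the *background*. For a horizon $h\ge0$, let $Y_{t,h}(d)$ be the scalar outcome at $t+h$ when $D_t$ is set to $d$. We fix $h$ and drop subscripts where possible. The object of interest is

$$F(d,y)=\mathbb P\big(Y(d)\le y\big),\qquad (d,y)\in\mathbb R^2 .$$

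It determines all quantile treatment effects at horizon $h$, and all average effects that exist.

Let $P_z$ be the distribution of $X_t=(D_t,Y_{t+h})$ when $Z_t=z$, with expectation $\mathbb E_z$. An object is *identified* if it is the same in any two models that satisfy the stated assumptions and generate the same $(P_0,P_1)$. Only these two distributions are used. The identification results therefore apply conditionally on covariates, and date by date whenever local averaging recovers date-specific distributions.

**Example 2.1.** Consider the linear system $Y=\beta D+\eta$ and $D=aY+\sigma_Zw$, where $a\beta\neq1$, $\sigma_1>\sigma_0$, and $w$ is standard normal and independent of $\eta$. The variable $\sigma_1w$ is distributed as $\sigma_0w$ plus an independent normal variable. Hence the data are those of a model with $D=V+Ze$, where $V=(a\eta+\sigma_0w)/(1-a\beta)$ and $e$ is normal and independent of $(V,\eta)$.

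**Example 2.2.** Keep $D=V+Ze$ and let $Y(d)=g(d,\eta)$. The unknown function $g$ is continuous and strictly increasing in a continuously distributed scalar $\eta$. Both $V$ and $\eta$ may be arbitrary functions of any number of shocks other than $e$. Tightenings and easings may have different effects, and these effects may vary with the unobserved state $\eta$.

### 2.1 Identification Conditions

**Assumption 2.1.** (Independence and exclusion) *The distribution of $(V,Y(\cdot))$ is the same on policy and control dates, and the observed outcome is $Y(D)$ on both.*

**Assumption 2.2.** (Announcement shock) *$D=V+Ze$, where (i) $e$ is independent of $(V,Y(\cdot))$ and has a bounded, continuous and strictly positive density $\nu$; and (ii) the characteristic function of $V$ is nonzero almost everywhere.*

The shock may be small, and the announcement need not shift the mean of the policy. Part (ii) serves only to recover $\nu$ from the two distributions of $D$. It holds if $V$ is Gaussian, is bounded or has an exponential moment. The background need not have a density.

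**Assumption 2.3.** (Shape) *Either (i) $\nu(x)=\nu(-x)$ for all $x$; or (ii) there is a function $\Lambda$ with $\mathbb E\Lambda(V)<\infty$ such that $\Lambda(v)^{-1}\le\nu(d-v)/\nu(d)\le\Lambda(v)$ for all $d$ and $v$.*

Part (ii) allows skewed shocks with heavy tails. For example, it holds if $\nu(x)$ lies between two positive multiples of $(1+|x|)^{-r}$ and $\mathbb E|V|^r<\infty$. Assumption 2.3 involves only $\nu$ and the distribution of $V$, both of which are identified.

Let $U(d)=F(d,Y(d))$ be the rank of the potential outcome.

**Assumption 2.4.** (Rank similarity) *(i) $Y(\cdot)$ has continuous paths, and the distribution of each $Y(d)$ has no atoms. (ii) The distribution of $(V,U(d))$ does not depend on $d$.*

Part (ii) says that the background selects on outcome ranks in the same way at every policy value. It follows from *rank invariance*, meaning that $U(d)$ does not depend on $d$, as in Example 2.2. It also permits ranks to vary with $d$, provided their distribution given $V$ is unchanged.

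### 2.2 Identification Results

#### 2.2.1 Identification of Causal Effects

Let $H(\cdot,y)$ be the density of the measure $B\mapsto P_1(D\in B,\,Y\le y)$. Thus $H$ is the density of $D$ times the conditional distribution function of $Y$, both in the policy sample. On a control date write $U=F(D,Y)$, and define

$$G(d,u)=\mathbb E_0\big[\nu(d-D)\mathbf 1\{U\le u\}\big].$$

**Proposition 2.1.** (Score equation) *Let Assumptions 2.1, 2.2 and 2.4 hold. Then $U$ is uniform on $[0,1]$ under $P_0$, and $G(d,\cdot)$ is continuous and strictly increasing on $[0,1]$. The function $H$ has a continuous version, and for every $(d,y)$,*

$$H(d,y)=G\big(d,F(d,y)\big)=\mathbb E_0\Big[\nu(d-D)\,\mathbf 1\{F(D,Y)<F(d,y)\}\Big].\tag{2.1}$$

The right-hand side is the score of a date located at $(d,y)$ in the tournament described above. The left-hand side is observed. The unknown $F$ enters (2.1) twice and inside an indicator, so the equation is nonlinear. Our main result shows that it nevertheless determines $F$.

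**Theorem 2.1.** *Let Assumptions 2.1–2.4 hold. Then $\nu$, the distribution of $(V,U)$, and $F(d,y)$ for every $(d,y)\in\mathbb R^2$ are identified.*

To see the intuition in the symmetric case, suppose that two rankings give the same scores. Consider the dates that the first ranking places above a given quantile and the second places below it. Their matches among themselves yield the same total under either ranking. Against any other date they do at least as well under the first ranking. Against dates that the two rankings classify in the opposite way they do strictly better, and there are equally many of those. Equal scores therefore force both groups to have probability zero. The argument compares whole rankings, so it uses all quantiles of the outcome at once.

Theorem 2.1 applies to every distribution that satisfies the assumptions, with no exceptional set. It covers policy values that never occur on control dates. Under rank invariance it also gives the counterfactuals of each individual date. If $F^{-1}(d,\cdot)$ is the quantile function of $Y(d)$, then for each $d$,

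$$Y_{t,h}(d)=F^{-1}\big(d,\,F(D_t,Y_{t+h})\big)\quad\text{almost surely.}$$

#### 2.2.2 The Role of Rank Similarity and Shape

**Proposition 2.2.** *(i) There are three models that satisfy Assumptions 2.1–2.3 and 2.4(i), have standard normal $V$ and $e$, and generate the same $(P_0,P_1)$, with the following property. For every $d\neq0$, the effect $\mathbb EY(d)-\mathbb EY(0)$ is zero in the first, has the sign of $d$ in the second, and has the opposite sign in the third.*

*(ii) There are two models that satisfy Assumptions 2.1, 2.2 and 2.4, with rank invariance and $\mathbb Ee=0$, and generate the same $(P_0,P_1)$. In the first the policy has no effect. In the second $\mathbb EY(d)$ varies with $d$.*

Part (i) shows that an additive Gaussian shock is not enough without some restriction on heterogeneity. Part (ii) shows that symmetry cannot be weakened to a zero mean.

## 3 High-Frequency Designs with Non-Compliers, Nonlinear Policy and Feedback

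Some announcements carry no news. In the language of Casini et al. (2025), the affected dates are non-compliers. We can allow this status to be random.

**Corollary 3.1.** (Non-compliers) *Modify Assumption 2.2 so that the independent shock $e$ equals zero with unknown probability $1-\pi_0<1$ and otherwise has density $\nu$. Keep the other conditions of Theorem 2.1. Then $\pi_0$ and $F$ are identified.*

This also covers a pure scale shift in a Laplace shock $w$. In that case $\sigma_1w$ is distributed as $\sigma_0w+e$, where $e$ is zero with probability $\sigma_0^2/\sigma_1^2$ and is Laplace otherwise.

News may move an interest rate less when the rate is near a lower bound. The policy is then additive only on some unknown scale.

**Corollary 3.2.** (Nonlinear policy equation) *Let $D=\Gamma(V+Ze)$, where $\Gamma$ is unknown, continuous and strictly increasing. Keep the other conditions of Theorem 2.1, with $d$ in the range of $\Gamma$. If $\nu$ is symmetric and known up to scale, as for a centered Gaussian shock, then $F$ is identified on that range. Moreover, $\Gamma$ is identified up to an increasing affine change of its argument.*

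The additional step in the proof is a uniqueness argument for strengths in paired comparisons, in the spirit of Zermelo (1929).

In Example 2.1, feedback from the outcome to the policy preserves additivity. With a nonlinear response it need not. Consider

$$Y=g(D,\eta),\qquad D=aY+V+Ze.\tag{3.1}$$

Here $g$ and $\eta$ are as in Example 2.2. We assume that $d\mapsto d-ag(d,\eta)$ is an increasing bijection of $\mathbb R$ for every $\eta$, so that the system has a unique solution.

**Corollary 3.3.** (Linear feedback) *In (3.1), let $(V,\eta)$ have the same distribution in both regimes, let $e$ be independent of $(V,\eta)$, and let Assumptions 2.2(i)–(ii) and 2.3 hold.*

*(i) If $a$ is known, then $F$ is identified.*

*(ii) Suppose that $\mathbb Ee=0$ and that $D$ and $Y$ are integrable. If $\mathbb E_1Y\ne\mathbb E_0Y$, then $a$ and $F$ are identified. The two means differ whenever $g(\cdot,\eta)$ is strictly convex for all $\eta$, or strictly concave for all $\eta$.*

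In part (ii) curvature helps identification. It turns extra volatility into a shift in the mean outcome, which makes $Z$ a relevant instrument for the policy equation.

## 4 Estimation of Ranks and Causal Effects

From now on the shock is symmetric. Let $T_P=|\mathbf P|$ and $n=|\mathbf C|$, and label the control observations $X_i=(D_i,Y_i)$, $i=1,\dots,n$. Let $\widehat H$ and $\widehat\nu$ be preliminary estimators.

The lowest-ranked date has score zero. The second lowest has score zero once its match against the lowest is subtracted, and so on. This suggests the following procedure, which takes $O(n^2)$ operations.

1. Start with an empty set $A$ of ranked dates.
2. For $r=1,\dots,n$, select a date $i\notin A$ that minimizes
$$\widehat H(X_i)-n^{-1}\sum_{j\in A}\widehat\nu(D_i-D_j).\tag{4.1}$$
Record the minimum as $c_i$, set $\widehat U_i=r/n$, and add $i$ to $A$.
3. Put $\widehat G(d,u)=n^{-1}\sum_j\widehat\nu(d-D_j)\mathbf 1\{\widehat U_j\le u\}$. Let $\widehat F(d,y)$ be the smallest minimizer of $|\widehat G(d,u)-\widehat H(d,y)|$ over $u\in\{0,1/n,\dots,1\}$.

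One might expect early mistakes to accumulate over the $n$ steps. The next theorem shows that they do not. Write $U_i=F(X_i)$, let $G_n(d,u)=n^{-1}\sum_j\nu(d-D_j)\mathbf 1\{U_j\le u\}$, and put $\bar\nu=\sup\nu$. The error in the inputs is

$$\delta=\|\widehat H-H\|_\infty+\|\widehat\nu-\nu\|_\infty+\|G_n-G\|_\infty+\bar\nu\sup_{u\in[0,1]}\Big|n^{-1}\sum_j\mathbf 1\{U_j\le u\}-u\Big|.$$

For $M>0$ define

$$\nu_M=\min_{|x|\le2M}\nu(x),\qquad I_M=\{i:|D_i|\le M\},\qquad p_M=1-|I_M|/n.$$

Let $R_i\in\{1/n,\dots,1\}$ be the normalized sample rank of $U_i$, with ties broken arbitrarily. The true and estimated ranks relative to the dates in $I_M$ are

$$R_i^M=\frac{\#\{j\in I_M:R_j<R_i\}}{|I_M|},\qquad \widehat U_i^M=\frac{\#\{j\in I_M:\widehat U_j<\widehat U_i\}}{|I_M|}.$$

**Theorem 4.1.** *Let Assumptions 2.1, 2.2, 2.3(i) and 2.4 hold. The following bounds hold almost surely, whatever the dependence across dates.*

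*(i) For all $M,N>0$,*

$$\sup_{|d|\le M,\;y}|\widehat F(d,y)-F(d,y)|\le\frac{3\delta+4\bar\nu(\delta/\nu_N+p_N)}{\nu_M}+\mathbb P(|V|>M).$$

*In particular, if $|V|\le M$ almost surely, the left-hand side is at most $7\bar\nu\delta/\nu_M^2$.*

*(ii) Whenever $I_M$ is nonempty,*

$$\frac1{|I_M|}\sum_{i\in I_M}\big|\widehat U_i^M-R_i^M\big|\le\frac{4\delta}{\nu_M(1-p_M)^2}.$$

The constants depend neither on the response function nor on the strength of the confounding.

To obtain rates we impose a sampling condition.

**Assumption 4.1.** *(i) The calendar is nonrandom, $n\ge T_P\to\infty$, and $X_t\sim P_{Z_t}$. For some $c>0$, the strong mixing coefficient of $\{X_t\}$ at lag $j$ is at most $e^{-cj}$. The pairs $(D_t,D_{t'})$ with $t\ne t'$ in $\mathbf P$ have uniformly bounded densities. (ii) $\nu$ has bounded variation, and the functions $H(\cdot,y)$ lie in a common Hölder ball on $\mathbb R$ of order $s>0$ and radius $L$.*

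Let $K$ be a continuously differentiable kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Set

$$\widehat H(d,y)=\frac1{T_Pb}\sum_{t\in\mathbf P}K\Big(\frac{d-D_t}b\Big)\mathbf 1\{Y_{t+h}\le y\},\qquad b=\Big(\frac{\log T_P}{T_P}\Big)^{1/(2s+1)},\qquad r_T=b^s.$$

Let $F^M(d,y)=\mathbb P(Y(d)\le y\mid |V|\le M)$. This is the potential outcome distribution for the sub-population of dates with a moderate background.

**Theorem 4.2.** *Let Assumptions 2.1, 2.2, 2.3(i), 2.4 and 4.1 hold.*

*(i) If $\|\widehat\nu-\nu\|_\infty=o_{\mathbb P}(1)$, then $\sup_{|d|\le M,\,y}|\widehat F-F|=o_{\mathbb P}(1)$ for every $M$.*

*(ii) If $\|\widehat\nu-\nu\|_\infty=O_{\mathbb P}(r_T)$ and $\mathbb P(|V|\le M)>0$, then*

$$\frac1{|I_M|}\sum_{i\in I_M}\big|\widehat U_i^M-F^M(X_i)\big|=O_{\mathbb P}(r_T).$$

*If in addition $|V|\le M$ almost surely, then $\sup_{|d|\le M,\,y}|\widehat F-F|=O_{\mathbb P}(r_T)$.*

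*(iii) Fix a Gaussian $\nu$ and a distribution of $V$ on $[-M,M]$. Let $n=O(T_P)$ and let $L$ be sufficiently large. There is $c_0>0$ such that*

$$\liminf_{T_P\to\infty}\ \inf_{\widetilde F}\ \sup\ \mathbb P\Big(\sup_{|d|\le M,\,y}|\widetilde F-F|\ge c_0r_T\Big)>0.$$

*The infimum is over all estimators. The supremum is over the models above in which dates are independent and $V$ is independent of $Y(\cdot)$.*

Given $\nu$ and the distribution of $V$, the bounds in (ii) are uniform over models that share the constants in Assumption 4.1, provided the bound on $\widehat\nu$ is uniform. In the setting of (iii), $r_T$ is therefore the minimax rate both with and without confounding. It is Stone's (1982) rate for a regression on one variable.

It remains to estimate $\nu$. Let $\chi_0$, $\chi_1$ and $\chi_e$ be the characteristic functions of $D$ under $P_0$, of $D$ under $P_1$, and of $e$. Let $\widehat\chi_0$ and $\widehat\chi_1$ be the empirical versions of the first two. Let $\widehat\chi_e$ be the real part of $\widehat\chi_1/\widehat\chi_0$, truncated to $[-1,1]$ and set to zero where it is undefined.

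**Proposition 4.1.** *Under Assumptions 2.2, 2.3(i) and 4.1(i), with the same distribution of $V$ in both regimes, $\|\widehat\nu-\nu\|_\infty=o_{\mathbb P}(r_T)$ in each of the following cases.*

*(i) The shock is Gaussian, $\mathbb E|V|^5<\infty$, and $\widehat\nu$ is the centered normal density whose variance is the difference between the two sample variances of $D$ (or one, if this difference is not positive).*

*(ii) For positive constants $c$, $C$ and $\gamma$, we have $|\chi_0(\omega)|\ge c(1+|\omega|)^{-\gamma}$ and $|\chi_e(\omega)|\le Ce^{-c|\omega|}$. The estimator is $\widehat\nu(x)=(2\pi)^{-1}\int_{-W}^{W}\cos(\omega x)\widehat\chi_e(\omega)\,\mathrm d\omega$ with $W=(\log T_P)^2$.*

Case (ii) includes Gaussian, Student and logistic shocks, and does not require the family to be known.

## 5 Testing the Exclusion Restriction

If the model is correct, each date has almost no score left at the moment it is ranked. This motivates the statistic

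$$S_T=n^{-1}\sum_{i=1}^n|c_i|.$$

We consider alternatives in which the announcement affects the outcome directly:

$$Y=g(D,\ \eta+Z\xi),\qquad D=V+Ze.\tag{5.1}$$

Here $g$ and $\eta$ are as in Example 2.2, and $(V,\eta)$ has the same distribution in both regimes. The variables $\xi$, $e$ and $(V,\eta)$ are mutually independent, and $\mathbb P(\xi\ne0)>0$. A symmetric $\xi$ represents additional non-monetary news on announcement days. A one-signed $\xi$ represents an announcement premium.

**Theorem 5.1.** *Let Assumptions 2.2, 2.3(i) and 4.1 hold, and let $\|\widehat\nu-\nu\|_\infty=O_{\mathbb P}(r_T)$.*

*(i) Under Assumptions 2.1 and 2.4, $S_T\le3\delta=O_{\mathbb P}(r_T)$.*

*(ii) Under (5.1) with $\xi$ symmetric, nonnegative or nonpositive, there is $c_1>0$ such that $\mathbb P(S_T>c_1)\to1$.*

Let $\lambda_T\to0$ with $\lambda_T/r_T\to\infty$. The test that rejects when $S_T>\lambda_T$ then has rejection probability tending to zero under the model and to one under these alternatives. In particular, no choice of nonlinear response within the model can mimic symmetric extra noise in the outcome. A rejection is evidence against the assumptions jointly.

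## 6 Conclusions

With an additive announcement shock that is symmetric or sufficiently heavy-tailed, rank similarity can replace linearity in heteroskedasticity-based identification. For symmetric shocks, the same argument gives a simple estimator with explicit error bounds and a test of the exclusion restriction. We have not treated unrestricted nonlinear feedback, derived confidence bands, or found the optimal uniform rate with an unbounded background. The finite-sample performance of the procedures also remains to be studied.

## Appendix: Mathematical Proofs

### A.1 Proofs of the Results of Sections 2–3

#### A.1.1 Preliminary Lemma

Let $(\mathcal X,\mu)$ be a probability space, and let $k$ be a bounded, measurable, nonnegative and symmetric function on $\mathcal X^2$. Let $\phi$ and $\psi$ be measurable real functions without ties. By this we mean that for $\mu\otimes\mu$-almost every $(x,x')$, either $x=x'$, or both $\phi(x)\ne\phi(x')$ and $\psi(x)\ne\psi(x')$. Define

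$$Q_\phi(x)=\int k(x,x')\mathbf 1\{\phi(x')<\phi(x)\}\,\mu(\mathrm dx'),\qquad \Delta(x,x')=\mathbf 1\{\phi(x')<\phi(x)\}-\mathbf 1\{\psi(x')<\psi(x)\}.$$

Call a measurable set $B$ *saturated* if $x\in B$, $\phi(x')\ge\phi(x)$ and $\psi(x')\le\psi(x)$ together imply $x'\in B$.

**Lemma A.1.** *(i) If $B$ is saturated, then $\Delta\ge0$ on $B\times B^c$ and*

$$\int_B(Q_\phi-Q_\psi)\,\mathrm d\mu=\iint_{B\times B^c}k\Delta\,\mathrm d\mu\,\mathrm d\mu.$$

*(ii) For $B_u=\{\psi\le u<\phi\}$ and $B_u'=\{\phi\le u<\psi\}$,*

$$\iint_{B_u\times B'_u}k\,\mathrm d\mu\,\mathrm d\mu\le\int_{B_u}(Q_\phi-Q_\psi)\,\mathrm d\mu.$$

*Proof.* The left-hand side in (i) is the integral of $k\Delta$ over $B\times\mathcal X$. Since there are no ties, $k\Delta$ is antisymmetric almost everywhere, so its integral over $B\times B$ vanishes. If $x\in B$ and $\Delta(x,x')=-1$, then $\phi(x')\ge\phi(x)$ and $\psi(x')<\psi(x)$, so $x'\in B$. This proves (i). For (ii), note that $B_u$ is saturated, that $B_u'\subseteq B_u^c$, and that $\Delta=1$ on $B_u\times B_u'$. $\square$

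#### A.1.2 Proof of Proposition 2.1

If $(d_j,y_j)\to(d,y)$, then $\mathbf 1\{Y(d_j)\le y_j\}\to\mathbf 1\{Y(d)\le y\}$ almost surely by Assumption 2.4(i). By dominated convergence, $F$ and

$$H(d,y)=\mathbb E\big[\nu(d-V)\mathbf 1\{Y(d)\le y\}\big]\tag{A.1}$$

are continuous. Independence of $e$ and the substitution $d=V+e$ give $P_1(D\in B,Y\le y)=\int_BH(d,y)\,\mathrm dd$. So (A.1) is the continuous version of $H$.

Each $U(d)$ is uniform, and $U(\cdot)$ has continuous paths. Let $V_j=\lfloor jV\rfloor/j$. Apply Assumption 2.4(ii) on each event $\{V_j=l/j\}$ and sum over $l\in\mathbb Z$. This shows that $(V,U(V_j))$ has the distribution of $(V,U(d))$ for any fixed $d$. Letting $j\to\infty$, so does $(V,U(V))$, which is $(D,U)$ on a control date. In particular $U$ is uniform. The properties of $G$ follow because $\nu$ is positive and bounded.

The event $\{Y(d)\le y\}$ is contained in $\{U(d)\le F(d,y)\}$, and both have probability $F(d,y)$. Substituting the second for the first in (A.1) gives $H(d,y)=G(d,F(d,y))$. The inequality in the indicator can be made strict because $U$ has no atoms. $\square$

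#### A.1.3 Proof of Theorem 2.1

Take two models with the same $(P_0,P_1)$, and mark the objects of the second with a tilde. Since $\chi_1=\chi_0\chi_e$ and $\chi_0\ne0$ almost everywhere, they have the same $\nu$. They also have the same continuous $H$. Assumption 2.3 depends only on $\nu$ and $P_0$, so we may suppose that the same case holds for both.

Regard $U=F(X)$ and $\widetilde U=\widetilde F(X)$ as random variables on $(\mathbb R^2,P_0)$. Both are uniform. It suffices to show that $U=\widetilde U$ almost surely. Indeed, then $G=\widetilde G$, and (2.1) together with strict monotonicity of $G(d,\cdot)$ gives $F=\widetilde F$ everywhere.

*Case (i).* Apply Lemma A.1 with $\mu=P_0$, $k(x,x')=\nu(d-d')$, $\phi=F$ and $\psi=\widetilde F$. By (2.1), $Q_\phi=H=Q_\psi$. Since $k>0$, part (ii) of the lemma gives $P_0(B_u)P_0(B_u')=0$. Uniformity gives $P_0(B_u)=P_0(B_u')$, so both are zero. Taking the union over rational $u$ yields $U=\widetilde U$ almost surely.

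*Case (ii).* Fix $u\in(0,1)$ and define

$$q(d)=\min\{y:\widetilde F(d,y)\ge u\},\qquad \tau(d)=F(d,q(d)),\qquad \bar\tau=\sup_d\tau(d).$$

If $\widetilde U<u$, then $Y<q(D)$ and hence $U\le\bar\tau$. Applying (2.1) to both models at $(d,q(d))$ gives $\widetilde G(d,u)=G(d,\tau(d))$. Subtract both sides from $G(d,\bar\tau)$ to obtain

$$\mathbb E_0\big[\nu(d-D)\mathbf 1\{U\le\bar\tau,\ \widetilde U\ge u\}\big]=\mathbb E_0\big[\nu(d-D)\mathbf 1\{\tau(d)<U\le\bar\tau\}\big].$$

Dividing by $\nu(d)$ and using Assumption 2.3(ii),

$$\mathbb E_0\big[\Lambda(D)^{-1}\mathbf 1\{U\le\bar\tau,\ \widetilde U\ge u\}\big]\le\mathbb E_0\big[\Lambda(D)\mathbf 1\{\tau(d)<U\le\bar\tau\}\big].$$

Along a sequence with $\tau(d)\to\bar\tau$, the right-hand side tends to zero, because $\Lambda(D)$ is integrable and $U$ is uniform. Hence $\{U\le\bar\tau\}=\{\widetilde U<u\}$ almost surely. Comparing probabilities gives $\bar\tau=u$. As $u$ is arbitrary, $U=\widetilde U$ almost surely. $\square$

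#### A.1.4 Proof of Proposition 2.2

Let $\varphi$ be the standard normal density. Let $\zeta$ be uniform on $[0,1]$ and independent of $(V,e)$.

*Part (i).* Define

$$\rho(v,d)=\frac12\tanh(d-2v)\,\frac{v^2(d-v)^2}{1+v^2(d-v)^2}.$$

For $\iota\in\{0,1,-1\}$, let $Y(d)$ be the solution $y\in[0,1]$ of $y-\iota\rho(V,d)y(1-y)=\zeta$. The left-hand side is strictly increasing in $y$ and is the distribution function of $Y(d)$ given $V$. Assumption 2.4(i) holds.

Since $\rho(v,v)=0$, the outcome is uniform and independent of $D$ on control dates. Given $V+e=d$, the variables $V$ and $d-V$ have the same distribution, while $\rho(d-v,d)=-\rho(v,d)$. So the outcome is also uniform and independent of $D$ on policy dates. Thus $(P_0,P_1)$ does not depend on $\iota$.

However, $\mathbb EY(d)=\frac12+\frac{\iota}{6}\mathbb E\rho(V,d)$, and

$$\mathbb E\rho(V,d)=\frac12\int\rho(v,d)\{\varphi(v)-\varphi(d-v)\}\,\mathrm dv.$$

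For almost every $v$, the first factor has the sign of $d-2v$ and the second has the sign of $d(d-2v)$. The integral therefore has the sign of $d$.

*Part (ii).* Let $\nu=(1+\alpha)\varphi$, where $\alpha$ is odd and continuous with $|\alpha|\le1/2$. Choose $\alpha(1)=-1/2$, $\alpha(2)=1/2$ and $\alpha(j)=0$ for integers $j\ge3$. Choose the remaining values so that $\mathbb Ee=0$. Put

$$m_+(x)=\sum_{j\in\mathbb Z}e^{-xj}\nu(-j),\qquad m_-(x)=\sum_{j\in2\mathbb Z}e^{xj}\nu(-j).$$

Then $m_+'(0)=2\varphi(2)-\varphi(1)<0$ and $m_-'(0)=-2\varphi(2)<0$. Fix $\epsilon>0$ so small that $m_\pm(2\epsilon)<m_\pm(\epsilon)$. Let $V$ take values in $\mathcal V=\{0,1,2,\dots\}\cup\{-2,-4,\dots\}$ with probabilities proportional to $e^{-\epsilon|v|}$. It has an exponential moment, so Assumption 2.2(ii) holds.

Let $(J_l)$ be the Markov chain that moves from $d\in\mathbb R$ according to the distribution of $V$ given $V+e=d$. Its transition probabilities are proportional to $e^{-\epsilon|v|}\nu(d-v)$ for $v\in\mathcal V$. Because $\nu$ has Gaussian tails,

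$$\mathbb E\big[e^{\mp\epsilon(J_1-d)}\mid J_0=d\big]\longrightarrow \frac{m_\pm(2\epsilon)}{m_\pm(\epsilon)}<1\qquad\text{as }d\to\pm\infty\text{ in }\mathcal V.$$

So for some $d_0>0$, the process $e^{-\epsilon J_l}$ is a supermartingale until the chain enters $(-\infty,d_0]$. Starting from an integer $d>d_0$, the chain ever enters that set with probability at most $e^{-\epsilon(d-d_0)}$. The mirror statement holds on the left. Therefore

$$f(d)=\mathbb P(J_l>0\text{ for all large }l\mid J_0=d)$$

tends to one and to zero at the two ends of $\mathcal V$. The Markov property gives $f(d)=\mathbb E[f(V)\mid V+e=d]$, which also shows that $f$ is continuous.

In the first model let $Y(d)=\zeta$. For the second, set

$$g(d,u)=u+u(1-u)\{f(d)-\mathbb Ef(V)\},$$

which is an increasing bijection of $[0,1]$ in $u$. Define $\widetilde U$ by $g(V,\widetilde U)=\zeta$, and let $\widetilde Y(d)=g(d,\widetilde U)$. The two models have identical control data. Since $\mathbb P(\widetilde U\le u\mid V)=g(V,u)$, the variable $\widetilde U$ is uniform and

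$$\mathbb P(\widetilde U\le u\mid V+e=d)=\mathbb E[g(V,u)\mid V+e=d]=g(d,u).$$

Thus on policy dates $\widetilde Y(D)$ is uniform given $D$, as in the first model. Both models have rank invariance, and $\mathbb E\widetilde Y(d)=\frac12+\frac16\{f(d)-\mathbb Ef(V)\}$ is not constant. $\square$

#### A.1.5 Proofs of Corollaries 3.1–3.3

*Corollary 3.1.* The ratio $\chi_1/\chi_0$ identifies the distribution of $e$, and hence $\pi_0$. The measure $\{P_1-(1-\pi_0)P_0\}/\pi_0$ is the policy distribution given $e\ne0$. Apply Theorem 2.1 to this measure and $P_0$. $\square$

*Corollary 3.2.* Take two models with the same $(P_0,P_1)$, and rescale them so that their shocks have the same distribution function $\Psi$. Both links have the same range, namely the interior of the support of $D$ under $P_1$. Let $\ell$ and $\widetilde\ell$ be their inverses. Put $\theta=\ell-\widetilde\ell$ and

$$\Upsilon(d,d')=\Psi\big(\ell(d)-\ell(d')\big)-\Psi\big(\widetilde\ell(d)-\widetilde\ell(d')\big).$$

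In each model, $P_1(D\le d)$ is the $P_0$-mean over $d'$ of the corresponding term. Hence $\mathbb E_0\Upsilon(d,D)=0$ for all $d$.

The function $\Upsilon$ is antisymmetric and has the sign of $\theta(d)-\theta(d')$. Integrate the last identity over $B=\{\theta>x\}$ with respect to the control distribution of $D$. The contribution of $B\times B$ vanishes and $\Upsilon>0$ on $B\times B^c$, so $B$ has probability zero or one. Thus $\theta(D)$ equals a constant $P_0$-almost surely. The identity $\mathbb E_0\Upsilon(d,D)=0$ then forces $\theta(d)$ to equal that constant for every $d$. After translating $\widetilde V$ we have $\ell=\widetilde\ell$, and Theorem 2.1 applies to $(\ell(D),Y)$. $\square$

*Corollary 3.3.* Let $(d^*,y^*)$ solve $y^*=g(d^*,\eta)$ and $d^*=ay^*+w$, and write $y^*=\bar g(w,\eta)$. This function is continuous in $w$. We claim that for any $y$ and $d=w+ay$,

$$y-g(d,\eta)\quad\text{and}\quad y-\bar g(w,\eta)\quad\text{have the same sign.}\tag{A.2}$$

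This is clear if $a=0$. Otherwise $a\{y-g(d,\eta)\}=d-ag(d,\eta)-w$ has the sign of $d-d^*=a(y-y^*)$, which proves the claim.

By (A.2), $\bar g$ is strictly increasing in $\eta$. Hence the pair $(D-aY,Y)$ satisfies the assumptions of Theorem 2.1, with potential outcomes $\bar g(\cdot,\eta)$. For known $a$, the theorem identifies $\bar F(w,y)=\mathbb P(\bar g(w,\eta)\le y)$. By (A.2), $F(d,y)=\bar F(d-ay,y)$. This proves (i).

For (ii), taking means gives $\mathbb E_1D-\mathbb E_0D=a(\mathbb E_1Y-\mathbb E_0Y)$, which identifies $a$. A chord of $g(\cdot,\eta)$ with slope $x$ corresponds to a chord of $\bar g(\cdot,\eta)$ with slope $x/(1-ax)$, where $1-ax>0$. This map is strictly increasing, so strict convexity or concavity passes from $g$ to $\bar g$. Jensen's inequality given $(V,\eta)$ then yields $\mathbb E_1Y\ne\mathbb E_0Y$. $\square$

### A.2 Proofs of the Results of Sections 4–5

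#### A.2.1 Preliminary Lemma

We use the following inequality [Merlevède, Peligrad and Rio (2009, Theorem 2)]. Let $W_1,W_2,\dots$ be centered, with $|W_i|\le1$ and strong mixing coefficients at most $e^{-cj}$. Put $\varsigma^2=\sup_i\{\operatorname{Var}W_i+2\sum_{j>i}|\operatorname{Cov}(W_i,W_j)|\}$. There is $C>0$, depending only on $c$, such that for $m\ge2$ and $x>0$,

$$\mathbb P\Big(\Big|\sum_{i\le m}W_i\Big|\ge x\Big)\le2\exp\Big(-\frac{Cx^2}{m\varsigma^2+1+x\log^2m}\Big).\tag{A.3}$$

**Lemma A.2.** *Let Assumptions 2.2 and 4.1 hold. Then $\|\widehat H-H\|_\infty=O_{\mathbb P}(r_T)$. Moreover, for any fixed measurable real function $f$, the control-sample means of $\mathbf 1\{D\le d,\,f(X)\le u\}$ and of $\nu(d-D)\mathbf 1\{f(X)\le u\}$ are within $O_{\mathbb P}(r_T)$ of their expectations, uniformly in $(d,u)$.*

*Proof.* For a sample of size $m$ from a distribution on $\mathbb R^2$, divide each axis into $O(m)$ intervals, each of which is a single point or has probability at most $1/m$. Every rectangle lies between two rectangles built from these cells whose probabilities differ by $O(1/m)$. There are polynomially many such bracketing rectangles.

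For the control sample of $(D,f(X))$, centered indicators of these rectangles have $\varsigma^2=O(1)$. Inequality (A.3) and a union bound give a uniform error of order $\sqrt{\log n/n}=O(r_T)$ in probability. The second claim about control means follows from $\nu(d-v)=\int\mathbf 1\{v\le d-z\}\,\mathrm d\nu(z)$ and bounded variation.

For the policy sample, a Taylor expansion bounds the bias of $\widehat H$ by $O(b^s)$. Also,

$$K\Big(\frac{d-v}b\Big)=\int_{-1}^1K'(z)\mathbf 1\{d-b\le v\le d-bz\}\,\mathrm dz.$$

So $\|\widehat H-\mathbb E\widehat H\|_\infty$ is at most $\|K'\|_1/b$ times the largest sampling error over rectangles $J\times(-\infty,y]$ with $|J|\le2b$. Since the density of $D$ is at most $\bar\nu$, the bracketing indicators have variance $O(b)$. Their covariances at lag $j$ are $O(\min\{b^2+T_P^{-1},e^{-cj}\})$. Hence $\varsigma^2=O(b)$.

Apply (A.3) with $x$ a large multiple of $\sqrt{T_Pb\log T_P}$, noting that $x\log^2T_P=o(T_Pb)$. A union bound gives $\|\widehat H-\mathbb E\widehat H\|_\infty=O_{\mathbb P}(\sqrt{\log T_P/(T_Pb)})=O_{\mathbb P}(r_T)$. $\square$

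#### A.2.2 Proof of Theorem 4.1

We use Lemma A.1 with the uniform measure on $\{1,\dots,n\}$, the weights $k(i,j)=\nu_{ij}=\nu(D_i-D_j)$, and the rankings $\phi=R$ and $\psi=\widehat U$.

*Step 1: the scores.* The score $Q_R(i)$ lies between $G_n(D_i,U_i-)$ and $G_n(D_i,U_i)$. By continuity of $G(d,\cdot)$ and (2.1), it is within $\|G_n-G\|_\infty$ of $H(X_i)$. Thus criterion (4.1) is always within $\delta$ of

$$Q_R(i)-n^{-1}\sum_{j\in A}\nu_{ij}.\tag{A.4}$$

Consider the date outside $A$ with the smallest $R_i$. All dates ranked below it by $R$ are in $A$, so (A.4) is nonpositive for this date. The minimum of (4.1) is therefore at most $\delta$. For the selected date, (A.4) equals $Q_R(i)-Q_{\widehat U}(i)$. It follows that for every $i$,

$$c_i\le\delta,\qquad \big|c_i-\{Q_R(i)-Q_{\widehat U}(i)\}\big|\le\delta,\qquad Q_R(i)-Q_{\widehat U}(i)\le2\delta.\tag{A.5}$$

*Step 2: the level sets.* Fix $u\in\{0,1/n,\dots,1\}$. The sets $B_u$ and $B'_u$ have a common measure $m$. Each meets $I_N$ in a set of measure at least $(m-p_N)_+$, and $\nu_{ij}\ge\nu_N$ on $I_N\times I_N$. Lemma A.1(ii) and (A.5) give $\nu_N(m-p_N)_+^2\le2\delta m$. Since $(m-p_N)_+^2\ge m(m-2p_N)$,

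$$m\le\bar m:=2\delta/\nu_N+2p_N.$$

*Step 3: part (i).* For $u$ on the grid, we pass from $\widehat G(d,u)$ to $G(d,u)$ in four steps.

- Replacing $\widehat\nu$ by $\nu$ costs at most $\|\widehat\nu-\nu\|_\infty$.
- Replacing $\{j:\widehat U_j\le u\}$ by $\{j:R_j\le u\}$ costs at most $\bar\nu\bar m$.
- Replacing that set by $\{j:U_j\le u\}$ costs at most the last term of $\delta$, because the two sets are nested.
- Replacing $G_n$ by $G$ costs at most $\|G_n-G\|_\infty$.

So $\widehat G(d,u)-\widehat H(d,y)$ is within $\delta+\bar\nu\bar m$ of $G(d,u)-H(d,y)$.

At the grid point $u$ nearest to $F(d,y)$, we have $|G(d,u)-H(d,y)|\le\bar\nu/(2n)\le\delta$. The last inequality holds because an empirical distribution function has jumps of at least $1/n$. The definition of $\widehat F$ now gives

$$\big|G(d,\widehat F(d,y))-G(d,F(d,y))\big|\le3\delta+2\bar\nu\bar m.$$

For $|d|\le M$ and $u<u'$, uniformity of $U$ gives

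$$G(d,u')-G(d,u)\ge\nu_M\{u'-u-\mathbb P(|V|>M)\}.$$

This proves the first bound. For the second, take $N=M$ and use $p_M=0$ and $\nu_M\le\bar\nu$.

*Step 4: part (ii).* Write $I=I_M$, and let $B=\{i\le n:R_i^M>\widehat U_i^M\}$. This set is saturated, because $R_i^M$ is nondecreasing in $R_i$ and $\widehat U_i^M$ is nondecreasing in $\widehat U_i$. By (A.5) and Lemma A.1(i),

$$2\delta n^2\ge\sum_{i\in B}\sum_{j\notin B}\nu_{ij}\Delta(i,j)\ge\nu_M\sum_{i\in B\cap I}\ \sum_{j\in I\setminus B}\Delta(i,j).$$

By antisymmetry, the last inner sum can be extended to all $j\in I$. The right-hand side is then $\nu_M|I|\sum_{i\in I}(R_i^M-\widehat U_i^M)_+$. The differences $R_i^M-\widehat U_i^M$ sum to zero over $I$, so their positive parts sum to half of their absolute values. Rearranging gives (ii). $\square$

#### A.2.3 Proof of Theorem 4.2

Lemma A.2 with $f=F$ gives $\delta=\|\widehat\nu-\nu\|_\infty+O_{\mathbb P}(r_T)$.

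*Part (i).* In Theorem 4.1(i), first enlarge $M$ so that $\mathbb P(|V|>M)$ is small. Then choose $N$ so that $\mathbb Ep_N/\nu_M=\mathbb P(|V|>N)/\nu_M$ is small. Finally let $T_P\to\infty$.

*Part (ii).* The proof of Proposition 2.1 shows that $F^M(d,y)=P_0(U\le F(d,y)\mid|D|\le M)$. The conditional distribution function of $U$ is continuous. Lemma A.2 therefore gives $\max_i|R_i^M-F^M(X_i)|=O_{\mathbb P}(r_T)$, and $p_M\to\mathbb P(|V|>M)$ in probability. Both claims now follow from Theorem 4.1.

*Part (iii).* We use the standard multiple-hypothesis argument. Choose $N\asymp1/b$ translates $g_1,\dots,g_N$ of a smooth bump, scaled to width $b$ and height $\epsilon b^s$, with disjoint supports in $[-M,M]$. In model $j$ let $Y(d)=g_j(d)+\zeta$, where $\zeta$ is standard normal with distribution function $\Phi$ and is independent of $(V,e)$. Then $H(d,y)=\mathbb E[\nu(d-V)]\,\Phi(y-g_j(d))$. For $\epsilon\le1$ these functions lie in a Hölder ball whose radius does not depend on $T_P$.

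The functions $F_j(d,0)=\Phi(-g_j(d))$ are separated in supremum norm by a constant times $\epsilon r_T$. The Kullback–Leibler divergence of model $j$ from the model with $g=0$ is $\frac12\sum_t\mathbb Eg_j(D_t)^2$. Because the supports are disjoint, its average over $j$ is at most

$$\frac{(n+T_P)\epsilon^2b^{2s}}{2N}=O(\epsilon^2\log T_P).$$

For small $\epsilon$ this is eventually below $\frac14\log N$. Fano's inequality then bounds the worst-case probability of misidentifying $j$ away from zero. An estimator whose error is below half the separation identifies $j$, so the claim follows. $\square$

#### A.2.4 Proof of Proposition 4.1

In case (i), geometric mixing and five moments make the autocovariances of $D_t$ and $D_t^2$ summable. The estimated variance therefore has error $O_{\mathbb P}(T_P^{-1/2})$. The normal density is locally Lipschitz in its variance in supremum norm, which gives the claim.

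In case (ii), mixing gives $\mathbb E|\widehat\chi_z(\omega)-\chi_z(\omega)|=O(T_P^{-1/2})$ uniformly in $\omega$. By treating separately the events on which $|\widehat\chi_0-\chi_0|$ is below and above $|\chi_0|/2$, we obtain

$$|\widehat\chi_e-\chi_e|\le4\,\frac{|\widehat\chi_1-\chi_1|+|\widehat\chi_0-\chi_0|}{|\chi_0|}.$$

Fourier inversion yields $\mathbb E\|\widehat\nu-\nu\|_\infty=O(W^{\gamma+1}T_P^{-1/2}+e^{-cW})=o(r_T)$. $\square$

#### A.2.5 Proof of Theorem 5.1

*Part (i).* Lemma A.1(i) with $B=\{1,\dots,n\}$ shows that $Q_R$ and $Q_{\widehat U}$ have the same sum. By (A.5), the mean of the $c_i$ is then at least $-\delta$, and each $c_i$ is at most $\delta$. Since $|c_i|=2(c_i)_+-c_i$, we get $S_T\le3\delta$. Lemma A.2 gives the rate.

*Part (ii).* Put $w(x)=\mathbb P(\xi<x)+\frac12\mathbb P(\xi=x)$. On control date $i$, the state $\eta_i$ is a measurable function of $X_i$. Under (5.1),

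$$H\big(d,g(d,x)\big)=\mathbb E\big[\nu(d-V)\,w(x-\eta)\big].$$

Apply Lemma A.2 with $f(X_i)=\eta_i$ and average over $\xi$. Uniformly in $i$,

$$-c_i=n^{-1}\sum_{j\ne i}\nu_{ij}\Delta_{ij}+o_{\mathbb P}(1),\qquad \Delta_{ij}=\mathbf 1\{\widehat U_j<\widehat U_i\}-w(\eta_i-\eta_j).$$

Choose $x_0>0$ with $q=\mathbb P(|\xi|>x_0)>0$. Choose $M$ and an interval $J$ of length $x_0$ with $p=\mathbb P(|V|\le M,\ \eta\in J)>0$. Let $E=\{i\in I_M:\eta_i\in J\}$, so that $|E|/n\to p$ in probability.

Suppose that $\xi$ is symmetric. Then $\Delta_{ij}=-\Delta_{ji}$, and hence

$$S_T\ge-\frac1n\sum_i\widehat U_ic_i=\frac1{n^2}\sum_{i,j}\nu_{ij}(\widehat U_i-\widehat U_j)_+\{1-w(\eta_i-\eta_j)\}+o_{\mathbb P}(1).$$

All terms are nonnegative, and $\nu_{ij}\{1-w(\eta_i-\eta_j)\}\ge\nu_Mq/2$ on $E\times E$. Since the $n\widehat U_i$ are distinct integers,

$$\sum_{i,j\in E}(\widehat U_i-\widehat U_j)_+\ge\frac{|E|^3-|E|}{6n}.$$

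Therefore $S_T\ge\nu_Mqp^3/12+o_{\mathbb P}(1)$.

Suppose instead that $\xi$ has one sign. Then $\Delta_{ij}+\Delta_{ji}=1-w(\eta_i-\eta_j)-w(\eta_j-\eta_i)$ has the same weak sign for all pairs. Its absolute value is at least $q$ for pairs in $E$. Hence

$$S_T\ge\Big|n^{-1}\sum_ic_i\Big|\ge\nu_Mqp^2/2+o_{\mathbb P}(1).\qquad\square$$
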